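\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{inftheorem}{Informal Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ng}{N_{\mathrm{grad}}}
\newcommand{\Nc}{N_{\mathrm{con}}}

\title{Optimal First-Order Algorithms for Generalized Nash Equilibrium Problems: Acceleration without Strong Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order methods for nonlinear generalized Nash equilibrium problems (NGNEPs) with shared constraints. For affine constraints, Jordan, Lin and Zampetakis proved complexity bounds of $O(\epsilon^{-1})$ in monotone games and $O(\epsilon^{-1/2}\log(1/\epsilon))$ in strongly monotone games. We show that, under Slater's condition, the faster rate does not need strong monotonicity. If the game is monotone and each cost is strongly convex in the player's own strategy, a proximal penalty method needs $O(\epsilon^{-1/2})$ gradient evaluations and $O(\epsilon^{-1/2}\log(1/\epsilon))$ constraint evaluations. For uniformly convex costs of degree $p$, the exponent $1/2$ becomes $1-1/p$. For strongly monotone games that have a multiplier, we reduce the two counts to $O(\log(1/\epsilon))$ and $O(\epsilon^{-1/2})$ and return an $\epsilon$-KKT point. The shared inequalities may be any smooth convex functions. Lower bounds for all deterministic algorithms show that each of these counts has the optimal order in $\epsilon$, including the logarithms.
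\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem, the players interact through their feasible sets as well as their costs. Games with shared convex constraints, studied since Rosen~\cite{Rosen}, describe competition for a common capacity; see~\cite{FK} for a survey. Projection onto the shared feasible set is usually expensive, so one looks for methods that only evaluate the constraints and their derivatives.

Jordan, Lin and Zampetakis~\cite{JLZ} gave global complexity bounds for such methods when the shared constraints are affine. Their quadratic penalty method finds an $\epsilon$-solution with $O(\epsilon^{-1})$ evaluations if the game is monotone, and with $O(\epsilon^{-1/2}\log(1/\epsilon))$ evaluations if it is strongly monotone. They also asked for rates for $\epsilon$-KKT points.

Strong monotonicity requires curvature along every joint change of strategies. It fails, for instance, when the nonlinear part of the costs depends only on the total load or on relative positions. An equilibrium, however, is defined by unilateral changes, and in these games each player's own problem can be strongly convex. This leads to our question: \textit{Does the curvature of the individual players suffice for the accelerated rate, and what is the optimal complexity?}

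\subsection{Contribution}
We count two operations separately. A \emph{gradient evaluation} returns the players' partial cost gradients. A \emph{constraint evaluation} returns the constraint values and one product with the transposed constraint Jacobian. For affine constraints this amounts to two matrix-vector products. Each inner iteration in~\cite{JLZ} uses both operations.

\begin{inftheorem}[Theorem~\ref{thm:PQP}]
In a monotone NGNEP with strongly convex players that satisfies Slater's condition, an $\epsilon$-solution can be found with $O(\epsilon^{-1/2})$ gradient evaluations and $O(\epsilon^{-1/2}\log(1/\epsilon))$ constraint evaluations.
\end{inftheorem}
\begin{inftheorem}[Theorem~\ref{thm:SM}]
In a strongly monotone NGNEP that has a multiplier, a point that is both an $\epsilon$-solution and an $\epsilon$-KKT point can be found with $O(\log(1/\epsilon))$ gradient evaluations and $O(\epsilon^{-1/2})$ constraint evaluations.
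\end{inftheorem}
\begin{inftheorem}[Theorem~\ref{thm:LB}]
No deterministic algorithm improves the order of any of these dimension-free bounds.
\end{inftheorem}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Class of games & Both counts in~\cite{JLZ} & Gradients, here & Constraints, here\\
\midrule
Monotone, strongly convex players & $O(\epsilon^{-1})$ & $\Theta(\epsilon^{-1/2})$ & $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$\\[2pt]
Monotone, players convex of degree $p$ & $O(\epsilon^{-1})$ & $\Theta(\epsilon^{-1+1/p})$ & $\Theta(\epsilon^{-1+1/p}\log\frac1\epsilon)$\\[2pt]
Strongly monotone & $O(\epsilon^{-1/2}\log\frac1\epsilon)$ & $\Theta(\log\frac1\epsilon)$ & $\Theta(\epsilon^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Complexity of an $\epsilon$-solution. Our first two rows assume Slater's condition. Our upper bounds allow nonlinear convex inequalities, and our lower bounds hold for affine constraints.}
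\end{table}

The first result is the main one, and its difficulty lies in the shared constraints. A strongly convex player with stationarity residual $\delta$ can gain only $O(\delta^2)$ by deviating, so $\delta\approx\sqrt\epsilon$ is enough. The constraint violation is not squared, and must still be reduced to $\epsilon$. Standard primal-dual bounds reduce both residuals at the rate $1/k$, which gives $O(\epsilon^{-1})$ again. If one assumes only a bounded equilibrium multiplier, this loss is unavoidable (Theorem~\ref{thm:LB}(c)).

We prove that, in \emph{every} monotone game satisfying Slater's condition, stationarity $\delta$ and violation $\eta$ can be reached together with $O(\delta^{-1}\log(2+\delta/\eta))$ evaluations. Thus the feasibility tolerance enters only through a logarithm. The method is a quadratic penalty method with a proximal weight proportional to the penalty parameter. The key step is a potential function which shows that the stationarity residual stays $O(\delta)$ however many times the penalty is doubled.

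\subsection{Related work}
For monotone variational inequalities (VIs) with smooth convex function constraints, Boob, Deng and Khalafi~\cite{BDK} obtain weak gap and violation $\epsilon$ with $O(\epsilon^{-1})$ evaluations. Wu, Luo and Ouyang~\cite{WLO}, under Slater's condition, keep $O(\epsilon^{-1})$ operator evaluations and need only $O(\epsilon^{-1/2})$ evaluations of the full constraint Jacobian. The latter count differs from ours, since it does not include products with a stored Jacobian. Sun, Wang and Zhao~\cite{SWZ} analyze an augmented Lagrangian method for monotone games in Banach spaces. For strongly monotone games with nonlinear shared constraints, Tatarenko, Latafat and Bemporad~\cite{TLB} prove last-iterate rates of $O(t^{-2/3})$ and $O(t^{-1})$ under error bounds. We know of no earlier dimension-free bound with an exponent below one for the total work in merely monotone games with strongly convex players and shared constraints.

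Anchored methods reduce the residual of a monotone inclusion at the rate $O(1/k)$~\cite{Diak,YR,COZ}. Without shared constraints, or with free projections onto the shared feasible set, our gradient count for strongly convex players follows from these methods by squaring the residual. Applied to the KKT system with affine constraints, they also give an $\epsilon$-KKT point in $O(\epsilon^{-1})$ steps. We do not claim these consequences as new. For zero-sum games with one strongly convex player, $\tilde O(\epsilon^{-1/2})$ bounds are known~\cite{TJNO,LJJ}; their proofs use the minimax structure.

For one strongly convex player, Zhang and Lan~\cite{ZL} combine $O(\log(1/\epsilon))$ gradient evaluations with $O(\epsilon^{-1/2})$ matrix-vector products, measuring objective error and violation. Theorem~\ref{thm:SM} is a counterpart for games and for the KKT criterion. For that criterion and one player with affine equalities, Sujanani, Ghadimi and Wolkowicz~\cite{SGW} give parameter-free bounds of $O(\epsilon^{-1})$ in the convex case and $O(\epsilon^{-1/2}\log(1/\epsilon))$ in the strongly convex case.

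Several of our tools come from earlier work. Combining penalties with proximal terms is classical~\cite{ACF,ACP}. Our inner solver is a form of sliding~\cite{LO,KBBGS,KB} that uses Tseng's correction step~\cite{Tseng}. Our final phase is recursive, or accumulative, regularization~\cite{AZ,CL,LOZ}. The lower bounds use the resisting-oracle technique for linear systems~\cite{Nem,OX}. We prove the versions that we need.

\subsection{Organization}
Section~\ref{sec:prelim} describes the games, the solution concepts and two subroutines. Section~\ref{sec:main} presents the algorithms and the complexity bounds, and Section~\ref{sec:conc} concludes. The appendices contain the proofs of the theorems.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_M^2=z^\top Mz$. The projection onto a closed convex set $Z$ is $\Pi_Z$, and its normal cone is $N_Z$. In bounds that display the problem parameters, $O(\cdot)$ hides only absolute constants. In bounds that display only tolerances, the parameters are fixed. No bound depends on the dimensions.

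\subsection{Problem setup}
Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ in a compact convex set $\hat X_\nu$ with an easy projection, and has a continuously differentiable cost $\theta_\nu(x^\nu,x^{-\nu})$. Put $\hat X=\prod_\nu\hat X_\nu\subseteq\br^n$, $v_\nu=\nabla_\nu\theta_\nu$ and $v=(v_1,\dots,v_N)$. A \emph{deviation of player $\nu$} from $\bar x$ is a point $(x^\nu,\bar x^{-\nu})$ with $x^\nu\in\hat X_\nu$.

\begin{definition}\label{def:game}
An NGNEP consists of these data and shared constraints $g_I(x)\le0$, $g_E(x)=0$, which some point of $\hat X$ satisfies. We assume the following on $\hat X$.
\begin{enumerate}
\item The diameter of $\hat X$ is at most $D$, the map $v$ is $L$-Lipschitz, and $\|v\|\le V$.
\item The $m$ components of $g_I$ are convex, and $g_E$ is affine.
\item The Jacobian $J$ of $g=(g_I,g_E)$ is $H$-Lipschitz, and $\|J\|\le G$.
\end{enumerate}
We enlarge the constants so that $D,L,V,G\ge1$.
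\end{definition}
The games of~\cite{JLZ} are the case $H=0$. A gradient evaluation returns $v(x)$, and a constraint evaluation returns $(g(x),J(x)^\top y)$. Their numbers are $\Ng$ and $\Nc$. Define
\[
\viol(x)=\|(\max\{0,g_I(x)\},g_E(x))\|,\qquad W=\br^m\times\operatorname{span}g_E(\hat X),\qquad K=\{y\in W:y_I\ge0\}.
\]
Multipliers and their normal cones are taken in the space $W$, which allows redundant equalities. This loses nothing, because $g(\hat X)\subseteq W$. The algorithms stay in $W$ automatically and need no description of it. For $y\in K$, the function $y^\top g$ is convex and $y^\top g(x)\le\|y\|\viol(x)$.

\begin{definition}
The game is \emph{$\alpha$-strongly monotone}, where $0\le\alpha\le L$, if $(x-x')^\top(v(x)-v(x'))\ge\alpha\|x-x'\|^2$ on $\hat X$. It is \emph{monotone} if this holds with $\alpha=0$. The players are \emph{$(\sigma,p)$-convex}, where $\sigma>0$ and $p\ge2$, if
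\[
\theta_\nu(x)\ge\theta_\nu(\bar x)+(x^\nu-\bar x^\nu)^\top v_\nu(\bar x)+\tfrac\sigma p\|x^\nu-\bar x^\nu\|^p
\]
for every $\bar x\in\hat X$, every $\nu$ and every deviation $x$ of player $\nu$. For $p=2$ we call the players \emph{strongly convex}.
\end{definition}

\begin{definition}
The constraints have \emph{margin} $\varsigma\in(0,1]$ if for every $w\in W$ with $\|w\|\le\varsigma$ there is $x\in\hat X$ with $g_I(x)+w_I\le0$ and $g_E(x)+w_E=0$.
\end{definition}
Slater's condition asks for $x^\circ$ in the relative interior of $\hat X$ with $g_I(x^\circ)<0$ and $g_E(x^\circ)=0$. It gives a positive margin, because $g_E$ maps relative neighborhoods of $x^\circ$ onto neighborhoods of zero in $\operatorname{span}g_E(\hat X)$.

In a monotone game each cost is convex in the player's own strategy. If $\alpha>0$, the players are $(\alpha,2)$-convex. The following examples, with $N\ge2$ and full-dimensional strategy sets, show that strongly convex players do not force $\alpha>0$.

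\begin{example}[Load tracking]
Let $\theta_\nu(x)=\frac12\|\sum_jx^j-d\|^2+c_\nu^\top x^\nu$. The players are $(1,2)$-convex and the game is monotone. It is not strongly monotone, since moving load from one player to another leaves $v$ unchanged.
\end{example}
\begin{example}[Formation on a directed network]
Let $\theta_\nu(x)=\frac12\sum_{j\ne\nu}a_{\nu j}\|x^\nu-x^j-d_{\nu j}\|^2$, where $a_{\nu j}\ge0$ and $\sum_{j\ne\nu}a_{\nu j}=\sum_{j\ne\nu}a_{j\nu}\ge\sigma$. The players are $(\sigma,2)$-convex, and
\[
h^\top(v(x+h)-v(x))=\tfrac12\sum_{\nu\ne j}a_{\nu j}\|h^\nu-h^j\|^2.
\]
This is nonnegative and vanishes on common translations. The map $v$ is not a gradient unless the weights are symmetric.
\end{example}

\subsection{Solution concept}
\begin{definition}\label{def:sol}
Let $\bar x\in\hat X$ satisfy $\viol(\bar x)\le\epsilon$. It is an \emph{$\epsilon$-solution with constant $C\ge1$} if $(\bar x^\nu-x^\nu)^\top v_\nu(x)\le C\epsilon$ for every $\nu$ and every deviation $x$ of player $\nu$ with $\viol(x)\le\epsilon$. It is an \emph{$\epsilon$-equilibrium with price bound $R$} if
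\begin{equation}\label{eq:equil}
\theta_\nu(\bar x)\le\theta_\nu(x)+\epsilon+R\viol(x)\quad\text{for every $\nu$ and every deviation $x$ of player $\nu$.}
\end{equation}
\end{definition}
By convexity, $(\bar x^\nu-x^\nu)^\top v_\nu(x)\le\theta_\nu(\bar x)-\theta_\nu(x)$. Hence an $\epsilon$-equilibrium is an $\epsilon$-solution with $C=1+R$. We prove upper bounds for the stronger notion and lower bounds for the weaker one.

The first notion is that of~\cite[Definition 2.4]{JLZ}, except that the violation is measured there separately on each of $2S$ blocks of constraints. Inequality~\eqref{eq:equil} gives that version with $C=1+\sqrt{2S}R$. Our hard instances have at most one block, so the versions agree on them.

\begin{definition}\label{def:KKT}
A pair $(\bar x,\bar y)\in\hat X\times K$ is a \emph{$(\delta,\eta)$-KKT pair} if there are $r_x$ and $r_y$ with $\|r_x\|\le\delta$, $\|r_y\|\le\eta$ and
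\[
r_x\in v(\bar x)+J(\bar x)^\top\bar y+N_{\hat X}(\bar x),\qquad r_y\in-g(\bar x)+N_K(\bar y).
\]
A \emph{multiplier} is the second component of a $(0,0)$-KKT pair.
\end{definition}
The second inclusion says that $g(\bar x)+r_y$ has nonpositive inequality part, has zero equality part, and is orthogonal to $\bar y$. Therefore
\begin{equation}\label{eq:comp}
\viol(\bar x)\le\eta,\qquad|\bar y^\top g(\bar x)|\le\eta\|\bar y\|,\qquad\|\min\{\bar y_I,-g_I(\bar x)\}\|\le\eta.
\end{equation}
In particular, an $(\epsilon/D,\epsilon)$-KKT pair gives an $\epsilon$-KKT point in the sense of~\cite[Definition 2.5]{JLZ}.

\begin{proposition}\label{prop:convert}
Let $(\bar x,\bar y)$ be a $(\delta,\eta)$-KKT pair of a monotone NGNEP, with $\|\bar y\|\le R$, $R\ge1$ and $\eta\le\epsilon/(2R)$. Suppose that $\delta\le\epsilon/(2D)$, or that the players are $(\sigma,p)$-convex and $\delta\le\sigma^{1/p}(\epsilon/2)^{1-1/p}$. Then $\bar x$ is an $\epsilon$-equilibrium with price bound $R$.
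\end{proposition}
\begin{proof}
For $x\in\hat X$, the first inclusion, convexity of $\bar y^\top g$ and~\eqref{eq:comp} give
\begin{equation}\label{eq:local}
(\bar x-x)^\top v(\bar x)\le\delta\|x-\bar x\|+\bar y^\top(g(x)-g(\bar x))\le\delta\|x-\bar x\|+R\eta+R\viol(x).
\end{equation}
Let $x$ be a deviation of player $\nu$, and put $t=\|x-\bar x\|$. In the first case, use convexity of the cost and $\delta t\le\epsilon/2$. In the second, use $(\sigma,p)$-convexity and $\delta t-\frac\sigma pt^p\le\sigma^{-1/(p-1)}\delta^{p/(p-1)}\le\epsilon/2$.
\end{proof}

\begin{remark}\label{rem:mult}
The complexity proofs in~\cite{JLZ} use a multiplier. Affine constraints alone do not guarantee one when $\hat X$ is not polyhedral: consider minimizing $x_2$ over the unit disc subject to $x_1=1$. We therefore state its existence as a hypothesis in Theorem~\ref{thm:SM}.
\end{remark}

\subsection{Sliding and certification schemes}
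Fix $R\ge1$. Let $Y=\{y\in K:\|y\|\le R\}$ and $Z=\hat X\times Y$. To project a point of $W$ onto $Y$, set its negative inequality coordinates to zero and rescale if necessary. For $z=(x,y)\in Z$, put
\[
F(z)=(v(x)+J(x)^\top y,\,-g(x)),\qquad\TT=F+N_Z.
\]
Since $y^\top g(x)$ is convex in $x$ and linear in $y$, the operator $\TT$ is monotone, and it is $\alpha$-strongly monotone in $x$. All our subproblems have the form
\begin{equation}\label{eq:sub}
0\in\TT(z)+M(z-c),\qquad M=\diag(\tau I,\beta^{-1}I),
\end{equation}
with $c\in\br^n\times W$, $\beta>0$, $\tau\ge0$ and $\tau+\alpha>0$. Write $\tilde M=M+\diag(\alpha I,0)$. Problem~\eqref{eq:sub} is a continuous strongly monotone VI on $Z$. It has a unique solution $z^\star=(x^\star,y^\star)$, and
\begin{equation}\label{eq:pert}
r\in\TT(z)+M(z-c)\quad\Longrightarrow\quad\|z-z^\star\|_{\tilde M}^2\le r^\top(z-z^\star).
\end{equation}
The first subroutine reduces the distance to $z^\star$ by a constant factor. The second turns a distance bound into an explicit residual. Both are described and analyzed in Appendix~\ref{app:sub}.

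\begin{theorem}\label{thm:slide}
For any $z^0\in\br^n\times W$, the routine $\textsc{slide}(M,c,z^0)$ returns $\hat z\in Z$ with $\|\hat z-z^\star\|_{\tilde M}\le\frac1{100}\|z^0-z^\star\|_{\tilde M}$. It uses
\[
\Ng=O\Big(1+\frac L{\tau+\alpha}\Big),\qquad\Nc=O\Big(1+\frac{RH}{\tau+\alpha}+G\sqrt{\frac\beta{\tau+\alpha}}\Big),
\]
and $O(\Ng+\Nc)$ projections onto $Z$.
\end{theorem}

\begin{theorem}\label{thm:cert}
Let $\hat z\in Z$ satisfy $\|\hat z-z^\star\|_{\tilde M}\le E$, let $\zeta>0$, and put $r^\star=-M(z^\star-c)$. The routine $\textsc{certify}(M,c,\hat z,E,\zeta)$ returns $\bar z=(\bar x,\bar y)\in Z$ and $\bar r\in\TT(\bar z)$ with
\[
\|\bar r_x-r^\star_x\|\le3\sqrt\tau E+\zeta,\qquad\|\bar r_y-r^\star_y\|\le3E/\sqrt\beta+\zeta,\qquad\|\bar y-y^\star\|\le\sqrt\beta E+\zeta.
\]
It evaluates $F$ twice and calls \textsc{slide} once with each of the matrices $2^jM$, $1\le j\le j_*$. Here $j_*$ is the least integer $j\ge0$ with
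\[
20^j\zeta\sqrt{\min\{\tau+\alpha,\beta^{-1}\}}\ge(6\ell+3\|M\|)E,\qquad\ell=L+RH+G.
\]
\end{theorem}

\section{Main Results}\label{sec:main}
We present one algorithm for monotone games and one for strongly monotone games. Both double the penalty parameter at each stage and call \textsc{slide} once per stage.

\subsection{Proximal quadratic penalty method}
If $c=(\hat x,0)$, the second block of~\eqref{eq:sub} reads $y=\Pi_Y(\beta g(x))$. When the bound $\|y\|\le R$ is inactive, the subproblem is therefore the Nash game on $\hat X$ with costs
\[
\theta_\nu(x)+\tfrac\beta2\viol(x)^2+\tfrac\tau2\|x^\nu-\hat x^\nu\|^2.
\]
Algorithm~\ref{alg:PQP} doubles $\tau$ together with $\beta$. By Theorem~\ref{thm:slide}, the cost of a stage then does not grow, while the bound $R/\beta$ on the dual residual is halved. The proximal term perturbs the stationarity condition by $\tau(x-\hat x)$. We control this perturbation by moving the center at every stage and extrapolating the starting point.

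\begin{algorithm}[h]
\caption{Proximal quadratic penalty method (subroutines use $\alpha=0$)}\label{alg:PQP}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta,\eta\in(0,1]$, $R\ge1$ and $\hat x_{-1}\in\hat X$.
\STATE \textbf{Initialization:} $\rho=\delta/6$, $\tau_k=2^k\rho/D$, $\beta_k=2^kR^2/(\rho D)$ and $z_0^{\rm in}=(\hat x_{-1},0)$.
\STATE Let $T\ge0$ be the least integer with $\beta_T\ge5R/\eta$.
\FOR{$k=0,1,\dots,T$}
\STATE Set $M_k=\diag(\tau_kI,\beta_k^{-1}I)$ and $c_k=(\hat x_{k-1},0)$.
\STATE Compute $\hat z_k=(\hat x_k,\hat y_k)=\textsc{slide}(M_k,c_k,z_k^{\rm in})$.
\STATE Set $z_{k+1}^{\rm in}=(\hat x_k+\frac12(\hat x_k-\hat x_{k-1}),\,\hat y_k)$.
\ENDFOR
\STATE \textbf{Output:} $\textsc{certify}(M_T,c_T,\hat z_T,R/\sqrt{\beta_T},\min\{\delta,\eta\}/6)$.
\end{algorithmic}
\end{algorithm}

\subsection{Sliding quadratic penalty method}
When $\alpha>0$, no proximal term is needed. Algorithm~\ref{alg:SM} follows the penalty path, as in~\cite{JLZ}, but reduces the error at each stage only by a constant factor. Its call to \textsc{certify} regularizes the multiplier alone, so it introduces no bias in the stationarity condition.

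\begin{algorithm}[h]
\caption{Sliding quadratic penalty method ($\alpha>0$)}\label{alg:SM}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta,\eta\in(0,1]$, $R\ge1$ and $\hat x_{-1}\in\hat X$.
\STATE \textbf{Initialization:} $\beta_k=2^kR^2/(\alpha D^2)$ and $\hat z_{-1}=(\hat x_{-1},0)$.
\STATE Let $T\ge0$ be the least integer with $\beta_T\ge5R/\eta$.
\FOR{$k=0,1,\dots,T$}
\STATE Set $M_k=\diag(0,\beta_k^{-1}I)$ and compute $\hat z_k=\textsc{slide}(M_k,0,\hat z_{k-1})$.
\ENDFOR
\STATE \textbf{Output:} $\textsc{certify}(M_T,0,\hat z_T,R/(6\sqrt{\beta_T}),\min\{\delta,\eta\}/6)$.
\end{algorithmic}
\end{algorithm}

\subsection{Iteration complexity bounds}
Put $\Lambda=\log\big(2LGDR(1+H)/(\delta\eta)\big)$.

\begin{theorem}\label{thm:PQP}
Consider a monotone NGNEP with margin $\varsigma$. Let $R\ge5VD/\varsigma$, $\delta\in(0,1]$ and $\eta\in(0,\varsigma/2]$. Algorithm~\ref{alg:PQP} returns a $(\delta,\eta)$-KKT pair with $\|\bar y\|<R$, using
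\[
\Ng=O\Big(\frac{LD}\delta+\Lambda\Big),\qquad
\Nc=O\Big(\frac{RHD}\delta+\frac{RG}\delta\log\Big(2+\frac{D\delta}{R\eta}\Big)+\Lambda\Big).
\]
If the players are $(\sigma,p)$-convex, it therefore returns an $\epsilon$-equilibrium with price bound $R$ using
\[
\Ng=O(\epsilon^{-1+1/p}),\qquad\Nc=O(\epsilon^{-1+1/p}\log(1/\epsilon)).
\]
Without any curvature assumption, it returns an $\epsilon$-equilibrium that is also an $\epsilon$-KKT point using $\Ng+\Nc=O(\epsilon^{-1})$.
\end{theorem}

The next result needs no margin. It applies to every strongly monotone game covered by the proofs in~\cite{JLZ}; see Remark~\ref{rem:mult}.

\begin{theorem}\label{thm:SM}
Consider an $\alpha$-strongly monotone NGNEP, $\alpha>0$, with a multiplier of norm at most $R/2$. Let $\delta,\eta\in(0,1]$ with $\eta\le\alpha D^2/R$, and put $\Lambda_\alpha=\Lambda+\log(2+1/\alpha)$. Algorithm~\ref{alg:SM} returns a $(\delta,\eta)$-KKT pair with $\|\bar y\|<R$, using
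\[
\Ng=O\Big(\frac L\alpha\Lambda_\alpha\Big),\qquad\Nc=O\Big(G\sqrt{\frac R{\alpha\eta}}+\Big(1+\frac{RH}\alpha\Big)\Lambda_\alpha\Big).
\]
In particular, it returns an $\epsilon$-equilibrium with price bound $R$ that is also an $\epsilon$-KKT point using $\Ng=O(\log(1/\epsilon))$ and $\Nc=O(\epsilon^{-1/2})$.
\end{theorem}

\begin{remark}[Unknown $R$]
The proofs bound the residual in $\TT(\bar z)$ for every $R\ge1$. The hypotheses on $R$ serve only to show $\|\bar y\|<R$, which can be checked. One may thus try $R=1,2,4,\dots$ until the check succeeds. The orders in $\epsilon$ are unchanged.
\end{remark}
\begin{remark}[Exact feasibility]
Suppose that there are no equalities and that a point $x^\circ\in\hat X$ with $g_i(x^\circ)\le-\varsigma$ for all $i$ is known. By convexity, $\tilde x=\bar x+\frac\eta{\varsigma+\eta}(x^\circ-\bar x)$ is feasible. Since $\|\tilde x-\bar x\|\le D\eta/\varsigma$, the outer inequality in~\eqref{eq:local} holds at $\tilde x$ with the extra term $(LD+V+\delta)D\eta/\varsigma$. Reducing $\eta$ by a constant factor gives an exactly feasible profile at which no feasible deviation gains more than $\epsilon$, with the same orders of complexity.
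\end{remark}

The lower bounds concern deterministic algorithms that work in every dimension. An algorithm may query arbitrary points and perform unlimited computation. In a bound on one oracle, all the other data of the game are given to it for free.

\begin{theorem}\label{thm:LB}
Fix $p\ge2$ and $C\ge1$. As $\epsilon\to0$, finding an $\epsilon$-solution with constant $C$ has the following worst-case costs. The constraints are affine, and $D,L,V,G$ are bounded in terms of $p$ alone.
\begin{enumerate}
\item[(a)] For monotone games with $(2^{2-p},p)$-convex players and margin $1$,
\[
\Ng=\Omega(\epsilon^{-1+1/p}),\qquad\Nc=\Omega(\epsilon^{-1+1/p}\log(1/\epsilon)).
\]
\item[(b)] For $\frac1{16}$-strongly monotone games with a multiplier of norm at most $1$, $\Ng=\Omega(\log(1/\epsilon))$ and $\Nc=\Omega(\epsilon^{-1/2})$.
\item[(c)] For monotone games with $(1,2)$-convex players and multiplier zero, but no lower bound on the margin, $\Nc=\Omega(\epsilon^{-1})$.
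\end{enumerate}
\end{theorem}
The bound $\epsilon^{-1/2}\log(1/\epsilon)$ of~\cite{JLZ} is thus not optimal for strongly monotone games. It is the exact order for monotone games with strongly convex players and a fixed margin. Part~(c) shows that the margin cannot be replaced by a bound on the multiplier.

\section{Conclusions}\label{sec:conc}
Under Slater's condition, curvature of the individual costs is enough to accelerate equilibrium computation in monotone games with shared convex constraints. We have determined the optimal dependence on $\epsilon$ for both oracles in this setting and in the strongly monotone setting. For games with no curvature, the exponent in the $O(\epsilon^{-1})$ bound is not improved, and Theorem~\ref{thm:LB}(a) with large $p$ shows that it cannot be. We have not optimized the dependence on the other parameters or tested the methods numerically. The complexity when only some of the players are strongly convex remains open.

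\appendix
\section{The Sliding and Certification Schemes}\label{app:sub}
\subsection{Proof of Theorem~\ref{thm:slide}}
Write~\eqref{eq:sub} as $0\in F_1(z)+F_2(z)+\mathcal B(z)$, where
\[
F_1(z)=(v(x)-\alpha x,0),\qquad F_2(z)=(J(x)^\top y,-g(x)),\qquad\mathcal B(z)=\tilde Mz-Mc+N_Z(z).
\]
Both $F_1$ and $F_2$ are monotone on $Z$. Expanding the square and using strong monotonicity shows that $v-\alpha I$ is $L$-Lipschitz. Also,
\[
F_2(z)-F_2(z')=\big((J(x)-J(x'))^\top y,\,0\big)+\big(J(x')^\top(y-y'),\,g(x')-g(x)\big).
\]
Hence $\|F_i(z)-F_i(z')\|_{\tilde M^{-1}}\le\ell_i\|z-z'\|_{\tilde M}$, with
\[
\ell_1=1+\frac L{\tau+\alpha},\qquad\ell_2=1+\frac{RH}{\tau+\alpha}+G\sqrt{\frac\beta{\tau+\alpha}}.
\]
Since $\tilde M$ is scalar on each factor of $Z$, the map $\Pi_Z$ is also the projection in the norm $\|\cdot\|_{\tilde M}$.

\paragraph{The routine.} Let $n_i$ be the least power of two with $n_i\ge10^4\ell_i$, and let $n_*=\max\{n_1,n_2\}$. For each $i$, split the steps $1,\dots,n_*$ into $n_i$ consecutive blocks of equal length. Start with anchors $s_1=s_2=\Pi_Z(z^0)$. At step $t$, let $w_t$ solve
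\[
0\in\mathcal B(w)+\sum_{i=1}^2\big[F_i(s_i)+\ell_i\tilde M(w-s_i)\big].
\]
This takes one projection. At the end of a block for $i$, let $\bar w$ be the mean of the $w_t$ in that block, and replace $s_i$ by $\Pi_Z(s_i')$, where
\[
s_i'=\bar w-\ell_i^{-1}\tilde M^{-1}(F_i(\bar w)-F_i(s_i)).
\]
The output $\hat z$ is the mean of all the $w_t$. The operator $F_i$ is evaluated $2n_i$ times, which gives the stated counts.

\paragraph{The error bound.} Strong monotonicity of $\mathcal B$ gives $\|w_t-z^\star\|_{\tilde M}^2\le\psi_1(w_t)+\psi_2(w_t)$, where, with the current anchors,
\[
\psi_i(w)=\big(F_i(z^\star)-F_i(s_i)+\ell_i\tilde M(s_i-w)\big)^\top(w-z^\star).
\]
During a block for $i$, the function $\psi_i$ is fixed and concave, so its mean over the block is at most $\psi_i(\bar w)$. By monotonicity, replacing $F_i(z^\star)$ with $F_i(\bar w)$ can only increase $\psi_i(\bar w)$. Thus
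\begin{align*}
\psi_i(\bar w)&\le\ell_i(s_i-s_i')^\top\tilde M(\bar w-z^\star)\\
&=\tfrac{\ell_i}2\big(\|s_i-z^\star\|_{\tilde M}^2-\|s_i'-z^\star\|_{\tilde M}^2+\|s_i'-\bar w\|_{\tilde M}^2-\|s_i-\bar w\|_{\tilde M}^2\big)\\
&\le\tfrac{\ell_i}2\big(\|s_i-z^\star\|_{\tilde M}^2-\|\Pi_Z(s_i')-z^\star\|_{\tilde M}^2\big).
\end{align*}
The last step uses the Lipschitz bound for $F_i$ and nonexpansiveness of $\Pi_Z$. Summing over the blocks yields
\[
\|\hat z-z^\star\|_{\tilde M}^2\le\frac1{n_*}\sum_t\|w_t-z^\star\|_{\tilde M}^2\le\sum_{i=1}^2\frac{\ell_i}{2n_i}\|z^0-z^\star\|_{\tilde M}^2\le10^{-4}\|z^0-z^\star\|_{\tilde M}^2.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}
Put $M_j=2^jM$, $c_0=c$ and $\hat z_0=\hat z$. For $0\le j<j_*$, the routine computes
\[
c_{j+1}=\tfrac12(c_j+\hat z_j),\qquad\hat z_{j+1}=\textsc{slide}(M_{j+1},c_{j+1},\hat z_j).
\]
Let $z_j=(x_j,y_j)$ solve~\eqref{eq:sub} with data $(M_j,c_j)$. Put $r_j=-M_j(z_j-c_j)\in\TT(z_j)$ and $E_j=\|\hat z_j-z_j\|_{\tilde M_j}$. We have
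\begin{equation}\label{eq:accum}
M_{j+1}(z-c_{j+1})=M_j(z-c_j)+M_j(z-\hat z_j).
\end{equation}
So $z_j$ has residual $M_j(z_j-\hat z_j)$ in subproblem $j+1$. By~\eqref{eq:pert} and the Cauchy--Schwarz inequality, $\|z_{j+1}-z_j\|_{\tilde M_{j+1}}\le E_j$. Since $\tilde M_{j+1}\preceq2\tilde M_j$, Theorem~\ref{thm:slide} gives $E_{j+1}\le\frac{1+\sqrt2}{100}E_j$. Hence $E_j\le40^{-j}E$.

By~\eqref{eq:accum}, $r_{j+1}-r_j=-M_{j+1}(z_{j+1}-z_j)-M_j(z_j-\hat z_j)$. Its two blocks have norms at most $(1+\sqrt2)2^{j/2}E_j$ times $\sqrt\tau$ and $1/\sqrt\beta$, respectively. Also $\|y_{j+1}-y_j\|\le2^{-(j+1)/2}\sqrt\beta E_j$. Summing these geometric series gives
\begin{equation}\label{eq:drift}
\|(r_j-r^\star)_x\|\le3\sqrt\tau E,\qquad\|(r_j-r^\star)_y\|\le3E/\sqrt\beta,\qquad\|y_j-y^\star\|\le\sqrt\beta E.
\end{equation}
At $j=j_*$, the routine sets $\hat r=-M_j(\hat z_j-c_j)$ and returns
\[
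\bar z=\Pi_Z\big(\hat z_j-\ell^{-1}(F(\hat z_j)-\hat r)\big),\qquad\bar r=\hat r+\ell(\hat z_j-\bar z)+F(\bar z)-F(\hat z_j).
\]
The optimality condition of the projection gives $\bar r\in\TT(\bar z)$. The map $F$ is $\ell$-Lipschitz, and $z_j=\Pi_Z(z_j-\ell^{-1}(F(z_j)-r_j))$. With $h=\|\hat z_j-z_j\|$, it follows that
\[
\|\bar z-z_j\|\le(2+\|M_j\|/\ell)h,\qquad\|\bar r-r_j\|\le\|M_j\|h+2\ell\|\bar z-\hat z_j\|\le(6\ell+3\|M_j\|)h.
\]
As $\ell\ge1$, both quantities are at most $2^j(6\ell+3\|M\|)h$. Moreover, $h\le40^{-j}E/\sqrt{\min\{\tau+\alpha,\beta^{-1}\}}$. By the choice of $j_*$, both are at most $\zeta$. Together with~\eqref{eq:drift}, this proves the theorem. \qed

\section{Iteration Complexity Analysis of Algorithm~\ref{alg:PQP}}
\subsection{Technical lemmas}
Let $z_k=(x_k,y_k)$ solve~\eqref{eq:sub} with the data $(M_k,c_k)$ of Algorithm~\ref{alg:PQP}. Put
\[
\omega=\frac{\tau_k}{\beta_k}=\frac{\rho^2}{R^2},\qquad q_k=\tau_k(x_k-\hat x_{k-1}),\qquad u_k=\tau_k(\hat x_k-x_k).
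\]
Then $(-q_k,-y_k/\beta_k)\in\TT(z_k)$ and $\omega\|y_k\|^2\le\rho^2$. We measure the error of a stage and the change between stages by
\[
e_k^2=\tau_k\|\hat z_k-z_k\|_{M_k}^2=\|u_k\|^2+\omega\|\hat y_k-y_k\|^2,\qquad d_k^2=\|q_{k+1}-q_k\|^2+\omega\|y_{k+1}-y_k\|^2.
\]
The next lemma is the key estimate. Up to the solver error, the squared stationarity residual can grow only as much as $\omega\|y_k\|^2$ does, and the latter is bounded.

\begin{lemma}\label{lem:potential}
The sequence $\|q_k\|^2-\omega\|y_k\|^2+9e_k^2$ is nonincreasing. Consequently, $\|q_k\|\le2\rho$ and $e_k\le\rho$ for every $k$.
\end{lemma}
\begin{proof}
Monotonicity of $\TT$ at $z_k$ and $z_{k+1}$ gives
\[
(q_k-q_{k+1})^\top(x_{k+1}-x_k)+\Big(\frac{y_k}{\beta_k}-\frac{y_{k+1}}{\beta_{k+1}}\Big)^\top(y_{k+1}-y_k)\ge0.
\]
Multiply by $2\tau_{k+1}$ and use $\tau_{k+1}(x_{k+1}-x_k)=q_{k+1}+2u_k$. This gives
\[
2(q_k-q_{k+1})^\top(q_{k+1}+2u_k)+2\omega(2y_k-y_{k+1})^\top(y_{k+1}-y_k)\ge0.
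\]
We apply the identities
\begin{align*}
2(q_k-q_{k+1})^\top q_{k+1}&=\|q_k\|^2-\|q_{k+1}\|^2-\|q_{k+1}-q_k\|^2,\\
2(2y_k-y_{k+1})^\top(y_{k+1}-y_k)&=\|y_{k+1}\|^2-\|y_k\|^2-3\|y_{k+1}-y_k\|^2.
\end{align*}
With $\Phi_k=\|q_k\|^2-\omega\|y_k\|^2$, they yield
\begin{equation}\label{eq:descent}
\Phi_{k+1}\le\Phi_k-d_k^2+4d_ke_k\le\Phi_k-\tfrac12d_k^2+8e_k^2.
\end{equation}
The starting point $z_{k+1}^{\rm in}=(x^{\rm in},\hat y_k)$ satisfies
\[
\tau_{k+1}(x^{\rm in}-x_{k+1})=(q_k-q_{k+1})+u_k,\qquad\hat y_k-y_{k+1}=(y_k-y_{k+1})+(\hat y_k-y_k).
\]
Hence $\sqrt{\tau_{k+1}}\|z_{k+1}^{\rm in}-z_{k+1}\|_{M_{k+1}}\le d_k+e_k$. Theorem~\ref{thm:slide} gives $e_{k+1}\le(d_k+e_k)/100$, so $9e_{k+1}^2\le\frac12d_k^2+e_k^2$. Adding this to~\eqref{eq:descent} proves the first claim.

At the first stage, $\|q_0\|\le\tau_0D=\rho$ and $e_0^2\le10^{-4}(\|q_0\|^2+\omega\|y_0\|^2)\le\rho^2/9$. Therefore
\[
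\|q_k\|^2+9e_k^2\le\|q_0\|^2+9e_0^2+\omega\|y_k\|^2\le3\rho^2,
\]
which proves the second claim.
\end{proof}

The following standard argument is the only place where the margin is used.
\begin{lemma}\label{lem:slater}
Suppose that the margin is $\varsigma$ and that $\bar r\in\TT(\bar x,\bar y)$, with $\|\bar r_x\|\le V$ and $\|\bar r_y\|\le\varsigma/2$. Then $\|\bar y\|\le4VD/\varsigma$.
\end{lemma}
\begin{proof}
Assume $\bar y\ne0$. Since $\bar r_y+g(\bar x)\in N_Y(\bar y)$ and $0\in Y$, we have $\bar y^\top g(\bar x)\ge-\varsigma\|\bar y\|/2$. The margin condition with $w=\varsigma\bar y/\|\bar y\|$ gives $x\in\hat X$ with $\bar y^\top g(x)\le-\varsigma\|\bar y\|$. By convexity and the first block of the inclusion,
\[
-\tfrac\varsigma2\|\bar y\|\ge\bar y^\top(g(x)-g(\bar x))\ge\bar y^\top J(\bar x)(x-\bar x)\ge(\bar r_x-v(\bar x))^\top(x-\bar x)\ge-2VD.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:PQP}}
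By Lemma~\ref{lem:potential}, $\|\hat z_T-z_T\|_{M_T}\le\rho/\sqrt{\tau_T}=R/\sqrt{\beta_T}$. So Theorem~\ref{thm:cert} applies, with $r^\star=(-q_T,-y_T/\beta_T)$, and gives
\[
\|\bar r_x\|\le2\rho+3\rho+\delta/6=\delta,\qquad\|\bar r_y\|\le4R/\beta_T+\eta/6\le\eta.
\]
Lemma~\ref{lem:slater} gives $\|\bar y\|<R$. Thus $N_Y(\bar y)=N_K(\bar y)$, and the output is a $(\delta,\eta)$-KKT pair.

By the choice of $T$, we have $2^T\le\max\{1,10\rho D/(R\eta)\}$. Hence $T+1=O(\log(2+D\delta/(R\eta)))=O(\Lambda)$. The numbers $\tau_T$, $\beta_T$, their reciprocals and $\ell$ are all $e^{O(\Lambda)}$, so $j_*=O(\Lambda)$.

Over the main loop and the certification phase, the primal weight takes the values $2^k\rho/D$, $0\le k\le T+j_*$. Their reciprocals sum to at most $2D/\rho$. The term $G\sqrt{\beta/\tau}$ of Theorem~\ref{thm:slide} equals $GR/\rho$ at each main stage, and $2^{-j}GR/\rho$ at certification stage $j$. Summing gives
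\[
\Ng=O(LD/\rho+\Lambda),\qquad\Nc=O\big(RHD/\rho+(T+2)GR/\rho+\Lambda\big).
\]
For the remaining claims, let $\epsilon$ be small and apply Proposition~\ref{prop:convert} with $\eta=\epsilon/(2R)$. Take $\delta=\sigma^{1/p}(\epsilon/2)^{1-1/p}$ for $(\sigma,p)$-convex players, and $\delta=\epsilon/(2D)$ otherwise. In the latter case $D\delta/(R\eta)=1$, so no logarithmic factor appears. \qed

\section{Iteration Complexity Analysis of Algorithm~\ref{alg:SM}}
\subsection{Technical lemma}
Let $z_k=(x_k,y_k)$ solve~\eqref{eq:sub} with data $(M_k,0)$, and put $e_k=\sqrt{\beta_k}\|\hat z_k-z_k\|_{\tilde M_k}$.
\begin{lemma}\label{lem:path}
For every $k$, we have $e_k\le R/6$. If a multiplier of norm at most $R/2$ exists, then also $\|y_k\|\le R/2$.
\end{lemma}
\begin{proof}
First, $e_0\le\frac1{100}(\alpha\beta_0D^2+R^2)^{1/2}\le R/6$. The point $z_k$ has residual $(0,-y_k/\beta_{k+1})$ in subproblem $k+1$. By~\eqref{eq:pert}, $\sqrt{\beta_{k+1}}\|z_{k+1}-z_k\|_{\tilde M_{k+1}}\le\|y_k\|\le R$. Since $\beta_{k+1}\tilde M_{k+1}\preceq2\beta_k\tilde M_k$, we get $e_{k+1}\le(R+\sqrt2e_k)/100$. The first claim follows by induction.

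Let $(x^*,y^*)$ be an exact KKT pair with $\|y^*\|\le R/2$. Then $0\in\TT(x^*,y^*)$, and monotonicity gives $y_k^\top(y_k-y^*)\le0$. Hence $\|y_k\|\le\|y^*\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SM}}
By Lemma~\ref{lem:path}, Theorem~\ref{thm:cert} applies with $\tau=0$, $E=R/(6\sqrt{\beta_T})$ and $r^\star=(0,-y_T/\beta_T)$. It gives
\[
\|\bar r_x\|\le\frac\delta6,\qquad\|\bar r_y\|\le\frac{3R}{2\beta_T}+\frac\eta6\le\eta,\qquad\|\bar y\|\le\frac R2+\frac R6+\frac16<R.
\]
So the output is a $(\delta,\eta)$-KKT pair.

The hypothesis on $\eta$ gives $\beta_0\le R/\eta$, and hence $5R/\eta\le\beta_T\le10R/\eta$. It follows that $T+j_*+1=O(\Lambda_\alpha)$. Each call to \textsc{slide} uses $O(L/\alpha)$ gradient evaluations and $O(1+RH/\alpha+G\sqrt{\beta/\alpha})$ constraint evaluations. The parameter $\beta$ doubles up to $\beta_T$ and is then halved at each certification stage. The sum of the values of $\sqrt\beta$ is therefore $O(\sqrt{\beta_T})$, which proves the bounds. Finally, take $(\delta,\eta)=(\epsilon/(2D),\epsilon/(2R))$ and apply Proposition~\ref{prop:convert}. \qed

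\section{Lower Complexity Bounds}
\subsection{Technical lemma}
For $\kappa\in(0,1/4]$, let $\mathcal S_\kappa$ be the set of pairs $(B,b)$, in any dimension, such that $B$ is symmetric with singular values in $[\kappa,1]$ and $\|B^{-1}b\|\le1$. Note that $\|b\|\le1$.

\begin{lemma}\label{lem:chain}
Suppose that a deterministic algorithm is given $b$, makes at most $k$ products with $B$, and returns $\xi$ with $\|B\xi-b\|\le\gamma$ for every $(B,b)\in\mathcal S_\kappa$. Then $k+1\ge\frac1{4\kappa}\log(\kappa/\gamma)$.
\end{lemma}
\begin{proof}
Let $\varrho=1-2\kappa$ and $d=2k+4$. Given an orthonormal basis $f_1,\dots,f_d$ of $\br^d$, let $B$ be symmetric and tridiagonal in this basis, with zero diagonal. Its entry $(i,i+1)$ is $1/2$ for odd $i$ and $\varrho/2$ for even $i$. Then $2B$ is an orthogonal matrix plus a matrix of norm at most $\varrho$, so the singular values of $B$ lie in $[\kappa,1]$. For $b=\frac12\sqrt{1-\varrho^2}f_1$, we have
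\[
B^{-1}b=\sqrt{1-\varrho^2}\sum_{i=0}^{k+1}(-\varrho)^if_{2i+2}.
\]
Hence $(B,b)\in\mathcal S_\kappa$.

Fix $f_1$ and choose the rest of the basis as the algorithm runs. We may assume that it makes exactly $k$ queries, and we treat its output as query $k+1$. Before query $i$, the vectors $f_1,\dots,f_{2i-1}$ are fixed. Choose $f_{2i}$ so that the query lies in $\operatorname{span}\{f_1,\dots,f_{2i}\}$, and then choose $f_{2i+1}$. The answer depends only on the vectors chosen so far, so all the answers agree with the final matrix. The output $\xi$ is orthogonal to $f_d$.

Let $h=\sum_{i=0}^{k+1}(-\varrho)^{-i}f_{2i+1}$. Then $Bh$ is a multiple of $f_d$, so $h^\top B\xi=0$. Also $\|h\|^2\le\varrho^{-2(k+1)}/(1-\varrho^2)$. Thus
\[
\gamma\ge\frac{h^\top b}{\|h\|}\ge\tfrac12(1-\varrho^2)\varrho^{k+1}\ge\kappa e^{-4\kappa(k+1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LB}}
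Each game below is built from a pair $(B,b)\in\mathcal S_\kappa$, and $\epsilon$ is small enough that $\kappa\le1/4$. The matrix $B$ appears only in the oracle being counted, and one call to that oracle can be simulated with at most three products. Let $\bar x$ be an $\epsilon$-solution with constant $C$, and put
\[
\xi^*=B^{-1}b,\qquad u=(C\epsilon)^{1/p},\qquad\phi(a)=\tfrac1p\|a\|^p.
\]
We have $\|\nabla\phi(a)\|=\|a\|^{p-1}$ and $\|\nabla^2\phi(a)\|\le(p-1)\|a\|^{p-2}$. By~\cite[Lemma 4]{Nes},
\[
\phi(a+h)\ge\phi(a)+h^\top\nabla\phi(a)+\tfrac{2^{2-p}}p\|h\|^p.
\]

\paragraph{Part (a), constraint evaluations.} Two players have the same strategy set $\{(t,s,\xi):\|s\|\le t\le2,\ \|\xi\|\le1\}$. Writing $x^1=(t,s,\xi)$, let
\[
\theta_1(x)=t+\phi(x^1-x^2),\qquad\theta_2(x)=\phi(x^1-x^2),\qquad g_E(x)=B\xi-b-s.
\]
Here $v=\nabla\theta_1$ and $\theta_1$ is convex, so the game is monotone. The players are $(2^{2-p},p)$-convex. The margin is $1$: for $\|w\|\le1$, take $x^1=(2,w-b,0)$.

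If player 2 deviates to $(\bar x^1+\bar x^2)/2$, the violation is unchanged. Definition~\ref{def:sol} gives $\|(\bar x^1-\bar x^2)/2\|^p\le u^p$, that is, $\|\bar x^1-\bar x^2\|\le2u$. Write $\bar x^1=(\bar t,\bar s,\bar\xi)$, so that $\|B\bar\xi-b\|\le\bar t+\epsilon$.

Take $\kappa=3^{p+1}u^{p-1}$, and suppose that $\bar t\ge3^pu^p$. Then $\bar t\ge\epsilon$, and the feasible strategy $x^*=(0,0,\xi^*)$ satisfies
\[
\|x^*-\bar x^1\|\le2\bar t+(\bar t+\epsilon)/\kappa\le3\bar t/\kappa.
\]
Let $\lambda=3^pu^p/\bar t\in(0,1]$ and $h=\lambda(x^*-\bar x^1)$. Then $\|h\|\le u$, and the deviation $(\bar x^1+h,\bar x^2)$ has violation at most $\epsilon$. However,
\[
-h^\top v_1(\bar x^1+h,\bar x^2)\ge\lambda\bar t-u(3u)^{p-1}=(3^p-3^{p-1})u^p>C\epsilon,
\]
which contradicts Definition~\ref{def:sol}. So $\bar t<3^pu^p$, and $\|B\bar\xi-b\|\le(3^p+1)u^p\le\kappa u$. Lemma~\ref{lem:chain} gives $\Nc=\Omega(u^{1-p}\log(1/u))$, as claimed.

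\paragraph{Part (a), gradient evaluations.} Three players choose points in the ball of radius $2$ about the origin, with no shared constraints. With indices modulo $3$, let
\[
\theta_\nu(x)=\phi(x^1+x^2+x^3)+(x^\nu)^\top\big(B(x^{\nu+1}-x^{\nu-1})-b_\nu\big),\qquad(b_1,b_2,b_3)=(-b,-b,2b).
\]
The map $v$ is the sum of a convex gradient, a skew-symmetric linear map and a constant, so it is monotone. It vanishes at $x^*=(\xi^*,-\xi^*,0)$. The players are $(2^{2-p},p)$-convex.

Put $\Sigma=\bar x^1+\bar x^2+\bar x^3$, and define $a\ge0$ by $a^{p-1}=\max_\nu\|v_\nu(\bar x)\|$. Then $a^{p-1}\le6^{p-1}+6$, so $a\le12$. Since $\sum_\nu v_\nu(\bar x)=3\nabla\phi(\Sigma)$, we have $\|\Sigma\|\le a$. We claim that $a^p\le6u^p/c$, where $c=1/(96p2^p)$.

We may assume $a>0$. Choose a player $\mu$ who attains the maximum, and obtain $x\in\hat X$ from $x^*$ by subtracting $v_\mu(\bar x)/a^{p-1}$ from block $\mu$. Monotonicity gives
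\[
(\bar x-x)^\top v(\bar x)=(\bar x-x^*)^\top v(\bar x)+a^{p-1}\ge a^{p-1}.
\]
So some $\nu$ has $(\bar x^\nu-x^\nu)^\top v_\nu(\bar x)\ge a^{p-1}/3$. Let $h=ca(x^\nu-\bar x^\nu)$. As $ca\le1$, the point $\bar x^\nu+h$ lies in $\hat X_\nu$, and $\|h\|\le4ca\le a$. Definition~\ref{def:sol} and the bound on $\nabla^2\phi$ give
\[
u^p\ge-h^\top v_\nu(\bar x^\nu+h,\bar x^{-\nu})\ge\tfrac c3a^p-(4ca)^2(p-1)(2a)^{p-2}\ge\tfrac c6a^p.
\]
This proves the claim. The vector $\xi=(\bar x^1-\bar x^2)/2$ satisfies $2(B\xi-b)=v_3(\bar x)-\nabla\phi(\Sigma)$. Hence $\|B\xi-b\|\le a^{p-1}\le\gamma$, where $\gamma=6u^{p-1}/c$. Lemma~\ref{lem:chain} with $\kappa=3\gamma$ gives $\Ng=\Omega(u^{1-p})$.

\paragraph{Part (b).} There is one player, whose strategy set is the unit ball. For gradient evaluations, take $\kappa=1/4$, $\theta(x)=\frac12\|Bx-b\|^2$ and no constraints. The deviation $(\bar x+\xi^*)/2$ gives $\|B\bar x-b\|^2\le4C\epsilon$. Lemma~\ref{lem:chain} yields $\Ng=\Omega(\log(1/\epsilon))$.

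For constraint evaluations, take $\kappa=2\sqrt\epsilon$, $\theta(x)=\frac12\|x\|^2$ and $g_E(x)=Bx-\kappa b$. The solution $\kappa\xi^*$ has the multiplier $-\kappa B^{-1}\xi^*$, whose norm is at most $1$. The vector $\xi=\bar x/\kappa$ satisfies $\|B\xi-b\|\le\epsilon/\kappa=\kappa/4$. Lemma~\ref{lem:chain} yields $\Nc=\Omega(\epsilon^{-1/2})$.

\paragraph{Part (c).} Two players choose points in the unit ball, with $\theta_1=\theta_2=\frac12\|x^1-x^2\|^2$ and $g_E(x)=Bx^1-b$. The game is monotone, the players are $(1,2)$-convex, and $(\xi^*,\xi^*)$ is a KKT point with multiplier zero. Since $\|B\bar x^1-b\|\le\epsilon$, Lemma~\ref{lem:chain} with $\kappa=3\epsilon$ gives $\Nc=\Omega(\epsilon^{-1})$. \qed

\end{document}
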